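# On the Entangled Advantage over Random for Maximum Acyclic Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much entanglement can help in ordering the vertices of a directed graph. We show that, with any finite amount of entanglement and any number of positions, it increases the advantage over random for MAX ACYCLIC SUBGRAPH by a factor of at most $O(\log n)$. Quantum permutations attain this factor on some tournaments. For an absolute constant $c>0$, no algorithm, whatever its running time, approximates the advantage of the best quantum permutation within a factor $O(\log^c n)$.

## 1 Introduction

We study a quantum version of the following quantity.

**Definition 1.1.** *The gain of a linear arrangement of a directed graph $G=(V,E)$ is the fraction of forward edges minus the fraction of backward edges. We write $\mathrm{gain}(G)$ for its maximum.*

Charikar, Makarychev and Makarychev [6] approximated the gain within a factor $O(\log n)$, where $n=|V|$, by comparing it with the cut norm of the adjacency matrix. Their logarithm counts the distance scales among $n$ positions. An ordinary arrangement has no use for more than $n$ positions. Two players who share entanglement do.

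**Definition 1.2.** *A referee picks a random edge and hands its endpoints, in random order, to two players who cannot communicate. Each player names a position, which is a positive integer. They score $1$ if the edge goes forward, $-1$ if it goes backward, and $0$ for a tie. The entangled gain $\mathrm{gain}^{\rm ent}(G)$ is the supremum of the expected score over finite-dimensional quantum strategies with any finite number of positions.*

Zohren, Reska, Gill and Westra [24] showed, in the language of Bell inequalities, that entangled players can make all four edges of a directed 4-cycle go forward with probability tending to one as the number $N$ of positions grows. Players limited only by the no-signalling principle can do this for every graph without antiparallel edges, by naming uniform positions that differ by $\pm1$ modulo $N$. The argument of [6] bounds the benefit of entanglement by $O(\log N)$, which says nothing as $N\to\infty$. Can entangled players order a random tournament too? If not, how much do they gain?

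We also consider the direct quantum analogue of an arrangement, a quantum permutation [23, 2]. Throughout, $\tau$ is the normalized trace and $\mathbf 1$ is the identity matrix.

**Definition 1.3.** *A quantum arrangement is a family of $D\times D$ orthogonal projections $Q_{u,a}$, for $u\in V$ and $a\in[n]$, with $\sum_aQ_{u,a}=\sum_uQ_{u,a}=\mathbf 1$. It places $u,v$ at positions $a,b$ with probability $\tau(Q_{u,a}Q_{v,b})$. We write $\mathrm{gain}^*(G)$ for the supremum of the expected gain over all $D$ and $Q$.*

The case $D=1$ gives ordinary arrangements. Players can implement a quantum arrangement on a maximally entangled state, so $\mathrm{gain}\le\mathrm{gain}^*\le\mathrm{gain}^{\rm ent}$.

For XOR games, entanglement helps by at most a constant factor, and a semidefinite program computes the entangled value [22]. Entangled unique games can also be approximated by semidefinite programming [18]. General games allow polynomially large quantum advantages [17, 5], and their entangled value is uncomputable [16]. Noncommutative versions of cut and constraint satisfaction problems are studied in [10, 9, 8]. We know of no earlier treatment of ordering problems on general graphs in this setting.

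**Our Results.** The bound of [6] survives entanglement, with $n$ rather than $N$ in the logarithm.

**Theorem 1.4.** *For every directed graph $G$ on $n$ vertices, the algorithm of [6] finds an ordinary arrangement with expected gain $\Omega(\mathrm{gain}^{\rm ent}(G)/\log n)$. In particular, $\mathrm{gain}^{\rm ent}(G)\le O(\log n)\,\mathrm{gain}(G)$.*

Every tournament has gain $\Omega(n^{-1/2})$ [21], and a random tournament has gain $O(n^{-1/2})$ [11]. Thus a random tournament has entangled gain $O(n^{-1/2}\log n)$. The logarithm in Theorem 1.4 is necessary, even among the tournaments that are hardest to rank.

**Theorem 1.5.** *For infinitely many $n$, there is a tournament $G$ on $n$ vertices with $\mathrm{gain}(G)=O(n^{-1/2})$ and $\mathrm{gain}^*(G)=\Omega(n^{-1/2}\log n)$.*

By Theorem 1.4, a polynomial time algorithm approximates $\mathrm{gain}^*$ within $O(\log n)$. Some power of the logarithm is unavoidable, with no complexity assumption.

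**Theorem 1.6.** *There is a constant $c>0$ such that no algorithm approximates $\mathrm{gain}^*(G)$ within a factor $O(\log^cn)$, even on tournaments.*

The optimum in a fixed dimension is computable. So dimension one comes within $O(\log n)$ of $\mathrm{gain}^*$, while no computable bound on the dimension comes within $O(\log^cn)$.

Our exponent $c$ is small, and we do not know whether it can approach $1$. We prove Theorem 1.6 for $\mathrm{gain}^*$ and leave it open for $\mathrm{gain}^{\rm ent}$. The graphs in both lower bounds have polynomially small gain.

Sections 2 and 3 prove Theorem 1.4, Section 4 proves Theorem 1.5, and Section 5 proves Theorem 1.6.

## 2 Approximation Algorithm

Let $W_G(u,v)$ be the number of edges from $u$ to $v$ minus the number from $v$ to $u$. We work with arbitrary real skew-symmetric matrices $W$. A *measurement* is a family of orthogonal projections that sum to $\mathbf 1$. Given a measurement $(Q_{u,a})_{a\in[N]}$ for each vertex $u$, put
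$$S(W,Q)=\sum_{u,v}W(u,v)\sum_{a<b}\tau(Q_{u,a}Q_{v,b}).$$
Let $S(W)$, $S^*(W)$ and $S_N(W)$ be its suprema over ordinary arrangements, quantum arrangements, and all such families, respectively. Let $S^{\rm ent}(W)$ be the supremum, over entangled strategies, of
$$\frac12\sum_{u,v}W(u,v)\,\mathbb E[\mathrm{sgn}(b-a)\mid u,v],$$
where $a,b$ are the answers to the questions $u,v$. The three gains are $S$, $S^*$ and $S^{\rm ent}$ of $W_G$, divided by $|E|$. Reversing the positions changes the sign of the objective, so all these suprema are seminorms in $W$.

The cut norm is $\|W\|_C=\max_{A,B\subset V}|\sum_{u\in A,v\in B}W(u,v)|$. We use the following facts.

**Lemma 2.1** ([6], Section 2 and Lemma 3.5). *We have $\|W\|_C\le4S(W)$ and $\|W\|_{\infty\to1}\le4\|W\|_C$. A randomized polynomial time algorithm finds an arrangement of expected value $\Omega(\|W\|_C)$.*

Theorem 1.4 therefore follows from the bound $S^{\rm ent}(W)\le O(\log n)\|W\|_C$, proved in Section 3.

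**Remark 2.2.** Two classical players achieve at most $3S(W)$. Indeed, if their rules have value $t$, placing each vertex by a randomly chosen one of the two rules gives expected value at least $t/2-S(W)/2$. So Theorems 1.4 and 1.5 also show that the largest Bell violation for these games has order $\log n$.

### 2.1 Overview of the Proofs

For the upper bound we count dimensions instead of positions. Comparing two positions is a triangular truncation, which is bounded in Schatten norms however many positions there are. Its logarithmic loss depends on a ratio of ranks, and the ratio can be made $n$ even when the dimension is huge. This works directly for a maximally entangled state. For a general state we group the Schmidt coefficients by size and use a symmetry to make the cross terms decay.

Both lower bounds use one construction. It turns a family of measurements into a quantum arrangement that collects a constant at each of logarithmically many scales. In Section 4, ordinary arrangements collect a geometrically decreasing amount. In Section 5, collecting a constant at many scales requires winning a given nonlocal game.

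## 3 Cut Norm and Entangled Strategies

**Theorem 3.1.** *For every $n\times n$ skew-symmetric matrix $W$,*
$$S^{\rm ent}(W)\le O(\log n)\,\|W\|_C .$$

In this section $\mathrm{tr}$ is the ordinary trace, $\|\cdot\|_p$ is the Schatten norm, and $1/p+1/p'=1$. The proof rests on two classical theorems.

**Theorem 3.2** (Grothendieck; see [20]). *Every real matrix $W$ can be written as $W(u,v)=\xi_uU(u,v)\eta_v$, where $\xi,\eta$ are real unit vectors and $U$ has operator norm at most $2\|W\|_{\infty\to1}$.*

**Theorem 3.3** (Macaev, Gohberg and Krein [13]). *For every measurement $(P_a)$, every matrix $X$ and every $2\le p<\infty$, we have $\|\sum_{a<b}P_aXP_b\|_p\le O(p)\|X\|_p$, with an absolute constant.*

Fix a strategy. By purification and dilation, we may assume that the state is pure and the measurements are projective. In Schmidt bases, the probability of the answers $a,b$ to $u,v$ is
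$$\mathrm{tr}(\Lambda P_{u,a}\Lambda P'_{v,b}).$$
Here $\Lambda\succeq0$ is diagonal, $\mathrm{tr}\,\Lambda^2=1$, and $P'_{v,b}$ are the transposed projections of the second player. For Hermitian $X,Y$, define
$$\beta(X,Y)=\sum_{u,v}W(u,v)\sum_{a,b}\mathrm{sgn}(b-a)\,\mathrm{tr}(XP_{u,a}YP'_{v,b}).$$
The value of the strategy is $\beta(\Lambda,\Lambda)/2$. Note that $\beta(Y,X)=\overline{\beta(X,Y)}$.

**Lemma 3.4.** *For $p\ge2$, we have $|\beta(X,Y)|\le O(p)\,n^{1/p}\|W\|_C\|X\|_{p'}\|Y\|_p$.*

*Proof.* On $\mathbb C^n\otimes\mathbb C^D$, let $P_a=\bigoplus_uP_{u,a}$ and $P'_b=\bigoplus_vP'_{v,b}$. Put
$$\mathcal T(Z)=\sum_{a,b}\mathrm{sgn}(b-a)P_aZP'_b .$$
Apply Theorem 3.3 to the measurement $(P_a\oplus P'_a)$, in both orders, and to the matrix $\begin{pmatrix}0&Z\\0&0\end{pmatrix}$. This gives $\|\mathcal T(Z)\|_p\le O(p)\|Z\|_p$.

Factor $W$ as in Theorem 3.2. Comparing blocks, we get
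$$\beta(X,Y)=\mathrm{tr}\big[(\eta\xi^T\otimes X)\,\mathcal T(U\otimes Y)\big].$$
We have $\|\eta\xi^T\otimes X\|_{p'}=\|X\|_{p'}$ and $\|U\otimes Y\|_p\le8n^{1/p}\|W\|_C\|Y\|_p$. Hölder's inequality completes the proof. ∎

*Proof of Theorem 3.1.* Let $p=\max(4,\log n)$ and $\theta=1-2/p\ge1/2$. Write $\Lambda=\sum_{k\ge0}\Lambda_k$, where $\Lambda_k$ keeps the eigenvalues in $(2^{-k-1},2^{-k}]$. Let $m_k=\mathrm{tr}\,\Lambda_k^2$, so that $\sum m_k=1$. Then
$$\|\Lambda_k\|_{p'}\le m_k^{1/p'}2^{(k+1)\theta},\qquad \|\Lambda_l\|_p\le m_l^{1/p}2^{-l\theta}.$$
For $k\le l$, Lemma 3.4 gives
$$|\beta(\Lambda_k,\Lambda_l)|\le O(\log n)\,\|W\|_C\;2^{-(l-k)/2}(m_k+m_l).$$
The terms with $k>l$ are the complex conjugates of these. The sum over all $k,l$ is therefore $O(\log n)\|W\|_C$. ∎

## 4 Lower Bound

### 4.1 From Measurements to Arrangements

The construction takes as input:

- a finite probability space $(X,\nu)$ and a finite set of labels $R$;
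- a self-adjoint operator $B$ of norm at most $1$ on the space $\mathcal L$ of real arrays $z=(z_{x,r})$, with $\|z\|^2=\mathbb E_x\sum_rz_{x,r}^2$;
- a power of two $q$ with $4\le q\le|R|$.

It combines a cyclic version of the matrix in [6, Theorem 4.1] with a projection onto linear functions. The graphs of [6] were first used in a dictatorship test in [14]. Projections of this kind appear in [1, 15, 4].

Embed $R$ in the smallest field of characteristic two that is large enough. Take a polynomial of degree at most three, map its values to $\mathbb Z_q$ by a fixed map with equal fibres, and add a constant from $\mathbb Z_q$. This gives a 4-wise independent family $\mathcal H$ of functions $h:R\to\mathbb Z_q$, indexed by the polynomial and the constant. Its size is at most $q(2|R|)^4$. The vertex set is $V=X\times\mathcal H$, with the product measure, and $n=|V|$.

Consider arrays of functions $f_{x,r}:\mathbb Z_q\to\mathbb R$, with $\|f\|^2=\mathbb E_x\sum_r\mathbb E_af_{x,r}(a)^2$. On arrays of mean-zero functions, the map
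$$(Jf)(x,h)=\sum_rf_{x,r}(h(r))$$
is an isometry into $L^2(V)$. Its adjoint sends $F$ to
$$\hat F_{x,r}(a)=\mathbb E[F(x,h)\mid h(r)=a]-\mathbb E_hF(x,h).$$
For $a,b\in\{0,\dots,q-1\}$, let
$$H(a,b)=\frac2q\sum_{t=1}^{q/2-1}\sin\frac{2\pi t(b-a)}q .$$
This is a skew-symmetric circulant matrix with eigenvalues $0,\pm i$, and it annihilates constants. Define $W$ by
$$\sum_{u,v}W(u,v)F(u)F'(v)=\langle\hat F,(B\otimes H)\hat F'\rangle. \tag{1}$$
Then $W$ is skew-symmetric and $|W(u,v)|\le1$. We apply all these maps entrywise to matrix-valued arrays, using the inner product $\tau(Y^*Y')$ on matrices. We abbreviate $B\otimes\mathbf 1$ to $B$.

**Lemma 4.1.** *Suppose that $(Z_{x,r})_{r\in R}$ is a measurement for each $x$, and $\langle Z,BZ\rangle\ge1/2$. Then $S^*(W)\ge\frac1{2\pi}\ln q-\frac12$.*

*Proof.* Let $Q_a(x,h)=\sum_{r:h(r)=a}Z_{x,r}$. Then $\hat Q_a=Z\otimes(1_a-1/q)$, where $1_a$ is the indicator of $a$. By (1),
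$$S(W,Q)=\langle Z,BZ\rangle\cdot\frac1q\sum_{a<b}H(a,b).$$
The last factor is at least $\frac1\pi\ln q-1$ by Lemma 6.1.

It remains to break ties. Adding constants to $h$ splits $V$ into orbits $O_1,\dots,O_{n/q}$. Send a vertex of $O_i$ with outcome $a$ to position $an/q+i$. For each $a$, the projections $Q_a(u)$ with $u\in O_i$ sum to $\sum_rZ_{x,r}=\mathbf 1$. So this is a quantum arrangement. The contribution of the former ties changes sign when we reverse the numbering of the orbits, so it is nonnegative for one of the two numberings. ∎

To bound $S(W,Q)$ from above, halve $[N]$ repeatedly until only singletons remain. Let $\mathcal D_j$ consist of the intervals created in round $j$, for $1\le j\le L=\lceil\log_2N\rceil$. They are disjoint and have length at most $2^{1-j}N$. Write $Q_I=\sum_{a\in I}Q_a$. Every pair $a<b$ is separated by exactly one pair of siblings $I<I'$, so
$$S(W,Q)=\sum_{j=1}^L\ \sum_{\text{siblings }I<I'\text{ in }\mathcal D_j}\langle\hat Q_I,(B\otimes H)\hat Q_{I'}\rangle . \tag{2}$$
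Also, $\sum_{I\in\mathcal D_j}\|\hat Q_I\|^2\le1$ for each $j$.

### 4.2 Passing to Tournaments

Let $W_M$ be the matrix on $V\times[M]$ given by $W_M((u,i),(v,i'))=W(u,v)$. Then
$$S(W_M)\le M^2S(W),\qquad M^2S^*(W)\le S^*(W_M)\le M^2S_{nM}(W). \tag{3}$$
For the upper bounds, keep one random copy of each vertex. For the lower bound, replace each position by $M$ consecutive positions.

We round $W_M$ at random, as in [6, Corollary 4.2], and use the dyadic argument of [11].

**Lemma 4.2.** *Let $W$ be skew-symmetric with entries in $[-1,1]$, and let $N=nM$. There is a tournament $G$ on $V\times[M]$ such that $\Delta=W_G-W_M$ satisfies*
$$S(\Delta)\le C_1N^{3/2},\qquad S^*(\Delta)\le C_2N^{3/2}\log N,$$
*where $C_1,C_2$ are absolute constants. The first inequality implies the second.*

*Proof.* Orient the pairs independently so that $\mathbb EW_G=W_M$. Consider the contribution to an ordinary arrangement of the pairs separated in round $j$. It is determined by which interval of $\mathcal D_j$, if any, contains each vertex. There are at most $4^{jN}$ possibilities.

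For each possibility, the contribution is a sum of at most $2^{1-j}N^2$ independent centered terms, each with range of length at most 2. By Hoeffding's inequality, it exceeds $4\sqrt j\,2^{-j/2}N^{3/2}$ with probability at most $e^{-4jN}$. A union bound and a sum over $j$ give the first inequality. The second follows from Theorem 3.1 and Lemma 2.1. ∎

### 4.3 The Gap

We use the signed Hadamard bases of [19, 5], with a small set of sign patterns. Let $q=2^\ell\ge8$ and $R=\mathbb F_2^\ell$. Let $X$ be an 8-wise independent family of $q^8$ sign vectors $x\in\{\pm1\}^R$, with the uniform measure. Then $n=q^{13}$.

For unordered pairs of distinct $i,j\in R$, the arrays
$$\varphi^{ij}_{x,r}=q^{-1/2}x_ix_j(-1)^{\langle r,i+j\rangle}$$
are orthonormal in $\mathcal L$. Let $B$ be the orthogonal projection onto their span.

**Lemma 4.3.** *For this $B$, we have $S(W)\le62$ and $S^*(W)\ge\frac1{2\pi}\ln q-\frac12$.*

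*Proof.* Let $Z_{x,r}$ be the projection onto the unit vector $(q^{-1/2}x_i(-1)^{\langle r,i\rangle})_{i\in R}$. For each $x$, these vectors form an orthonormal basis. The $(i,j)$ entry of $Z$ is $q^{-1/2}\varphi^{ij}$ when $i\ne j$. The diagonal entries are constant, hence orthogonal to the range of $B$. So $\langle Z,BZ\rangle=1-1/q$, and Lemma 4.1 applies.

Now let $z$ be in the range of $B$. For fixed $r$, $z_{x,r}$ is a quadratic polynomial in $x$ with second moment $\|z\|^2/q$. Bonami's inequality requires only 8-wise independence here, and gives
$$\mathbb E_xz_{x,r}^4\le81\|z\|^4/q^2 .$$

Let $f=Bf$ be an array of mean-zero functions. Let $\alpha_a$ be the norm of $f(a)\in\mathcal L$, so that $\mathbb E_a\alpha_a^2=\|f\|^2$. The triangle inequality in $L^2(X)$ gives
$$\mathbb E_x\Big(\sum_r\mathbb E_af_{x,r}(a)^2\Big)^2\le\Big(\sum_r\mathbb E_a\frac{9\alpha_a^2}q\Big)^2=81\|f\|^4 .$$
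Since $\mathbb E_a\alpha_a^4\le q\|f\|^4$, we also have
$$\sum_r\mathbb E_{x,a}f_{x,r}(a)^4\le\frac{81}q\,\mathbb E_a\alpha_a^4\le81\|f\|^4 .$$
By Lemma 6.2, $\mathbb E(Jf)^4\le324\|f\|^4$.

Take a set $A\subset V$ of measure $\mu$ and let $f=B\hat 1_A$. By Hölder's inequality,
$$\|f\|^2=\langle1_A,Jf\rangle\le324^{1/4}\mu^{3/4}\|f\| ,$$
so $\|f\|^2\le18\mu^{3/2}$.

In an ordinary arrangement, round $j$ has at most $2^{j-1}$ pairs of siblings, and each interval holds a set of measure at most $2^{1-j}$. As in the Christ–Kiselev argument [7], the sum (2) is now geometric:
$$S(W)\le\sum_{j\ge1}18\cdot2^{(1-j)/2}<62 .\qquad∎$$

*Proof of Theorem 1.5.* Apply Lemma 4.2 with $M=Cn^3$, where $C$ is a large integer constant. Then $M^2=\sqrt C\,N^{3/2}$. By (3) and Lemma 4.3,
$$S(W_G)\le(62\sqrt C+C_1)N^{3/2}$$
and
$$S^*(W_G)\ge\Big(\sqrt C\Big(\frac{\ln n}{26\pi}-\frac12\Big)-C_2\log N\Big)N^{3/2}.$$
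Since $N=Cn^4$, the last expression is $\Omega(N^{3/2}\log N)$ once $C$ is large enough. Divide both bounds by $\binom N2$. ∎

## 5 Undecidability

We reduce from the halting problem. We first build an operator $B$ from a nonlocal game, and then bound $S_N(W)$ when the machine does not halt.

### 5.1 The Operator

A nonlocal game $\Gamma$ has a question set $X_0$, an answer set $\Sigma$, a rational distribution on pairs of questions, and a winning predicate. We take the two players' questions to be disjoint subsets of $X_0$. Let $\omega^*(\Gamma)$ be the entangled value, and let $\Gamma^t$ be the $t$-fold parallel repetition. A *tracial strategy* is a family of measurements $(Z_{x,r})_{r\in\Sigma}$, which answers $r,r'$ to $x,x'$ with probability $\tau(Z_{x,r}Z_{x',r'})$.

**Theorem 5.1** ([16, 12, 3]). *There are constants $\kappa\ge2$, $0<s<1$ and $C_0\ge1$, and a computable map from Turing machines to games $\Gamma$ with $|\Sigma|=\kappa$, with the following properties.*

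1. *If the machine halts, tracial strategies win $\Gamma$ with probability arbitrarily close to $1$.*
2. *Otherwise, $\omega^*(\Gamma^t)\le C_0s^t$ for every $t$.*

This is $\mathrm{MIP}^*=\mathrm{RE}$ [16], with answers of constant length [12] (see also [9]), followed by anchored parallel repetition [3]. Anchoring preserves the first property. Its rate of decay depends only on the soundness gap and the number of answers.

Give $X_0$ the average $\nu_0$ of the two question marginals, discarding unused questions. Define an operator $A_0$ on arrays indexed by $X_0\times\Sigma$ by
$$\langle z,A_0z'\rangle=\mathbb E_{(x,x')}\sum_{(r,r')\text{ winning}}z_{x,r}z'_{x',r'} ,$$
and let $A=(A_0+A_0^*)/2$. A tracial strategy $Z$ has $\|Z\|=1$ and wins with probability $\langle Z,AZ\rangle$.

For an operator written in blocks as $(Bz)_x=\sum_yB_{xy}z_y$, define its *weight* by
$$w(B)=\max_x\sum_y\|B_{xy}\| .$$
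The weight is subadditive and submultiplicative, and it bounds the eigenvalues. A $\kappa\times\kappa$ matrix with entries in $[0,1]$ has norm at most $\kappa$, so $\|A\|\le w(A)\le\kappa$.

Fix integers $1\le k\le K$. Let $X=X_0^K$, $\nu=\nu_0^K$ and $R=\Sigma^K$. Let $\bar A$ be the average of the $K$ operators that apply $A$ in one coordinate, and put
$$B=\Big(\mathbf 1-\frac{(\bar A-\mathbf 1)^2}{4\kappa^2}\Big)^k .$$
Then $0\preceq B\preceq\mathbf 1$ and $w(B)\le2^k$.

Call a matrix-valued array $Z$ a *submeasurement* if $Z_{x,r}\succeq0$ and $\sum_rZ_{x,r}\preceq\mathbf 1$ for every $x$. Set $\zeta=(1-s)/4$ and $c_1=\zeta^2/(4\kappa^2)$.

**Lemma 5.2.**

1. *If the machine halts, some family of measurements $Z$ has $\langle Z,BZ\rangle\ge1/2$.*
2. *Otherwise, there is an orthogonal projection $\Pi$ on $\mathcal L$ such that $\|B(\mathbf 1-\Pi)\|\le e^{-c_1k}$, and $\|\Pi Z\|^2\le C_0e^{-c_1K}$ for every submeasurement $Z$ of every dimension.*

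*Proof.* Suppose that the machine halts. Take a tracial strategy that wins with probability at least $1-1/K$, and let $Z$ be its $K$th tensor power. The spectral measure of $\bar A$ at the unit vector $Z$ is the law of an average $\lambda$ of $K$ independent variables. Each is bounded by $\kappa$ in absolute value and has mean in $[1-1/K,1]$. Hence $\mathbb E(\lambda-1)^2\le2\kappa^2/K$, and
$$\langle Z,BZ\rangle\ge1-\frac k{2K}\ge\frac12 .$$

Suppose now that it does not halt. Let $\Pi$ be the spectral projection of $\bar A$ for the eigenvalues at least $1-\zeta$. Then $\|B(\mathbf 1-\Pi)\|\le(1-c_1)^k$.

Let $\gamma=\zeta/(2\kappa^2)$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
$$e^{\gamma K(1-\zeta)}\,\Pi\ \preceq\ e^{\gamma K\bar A}\ \preceq\ \Big((1+\gamma^2\kappa^2)\mathbf 1+\frac\gamma2A_0+\frac\gamma2A_0^*\Big)^{\otimes K}.$$
Expand the right-hand side, and consider a tensor product of copies of $\mathbf 1$, $A_0$ and $A_0^*$ that has $t$ factors $A_0$. Its quadratic form at $Z$ is the probability that two players, measuring a maximally entangled state with $Z$ and its transpose, do all of the following:

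- win $\Gamma$ in those $t$ coordinates;
- win $\Gamma$ with their roles exchanged in the coordinates with $A_0^*$;
- give equal answers to equal random questions in the remaining coordinates.

The questions outside the $t$ coordinates can be drawn from shared randomness. So this probability is at most $\omega^*(\Gamma^t)\le C_0s^t$. As $(1+s)/2=1-2\zeta$, we obtain
$$\|\Pi Z\|^2\le C_0e^{-\gamma K(1-\zeta)}\big(1+\gamma^2\kappa^2+\gamma(1-2\zeta)\big)^K\le C_0e^{K(\gamma^2\kappa^2-\gamma\zeta)}=C_0e^{-c_1K}.\qquad∎$$

### 5.2 Soundness

For a fixed $x$, an interval of positions may contain a large part of $\{x\}\times\mathcal H$ in some directions of $\mathbb C^D$ and a small part in others. We treat these directions separately. The dense ones contribute little in total, because two vertices are separated only once. The sparse ones contribute little in each round, because otherwise they would yield a submeasurement $Z$ with large $\|\Pi Z\|$.

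**Lemma 5.3.** *Let $W$ be given by (1). Suppose that an orthogonal projection $\Pi$ on $\mathcal L$ satisfies $\|B(\mathbf 1-\Pi)\|\le\eta$, and $\|\Pi Z\|\le\varepsilon$ for every submeasurement $Z$. Then, for all $N$ and all $0<\mu\le1$, with $L=\lceil\log_2N\rceil$,*
$$S_N(W)\le L\Big(\eta+2\mu^{1/8}+\frac{2q\varepsilon}{\sqrt\mu}\Big)+2w(B)\sqrt{L/\mu}.$$

*Proof.* Fix measurements $Q$, and put $\rho_{I,x}=\mathbb E_hQ_I(x,h)$. Then $\sum_{I\in\mathcal D_j}\rho_{I,x}\preceq\mathbf 1$. Let $p_{I,x}$ be the spectral projection of $\rho_{I,x}$ for the eigenvalues above $\mu$, and let $l_{I,x}=\mathbf 1-p_{I,x}$. Note that $p_{I,x}\preceq\rho_{I,x}/\mu$. Define
$$F_I(x,h)=l_{I,x}Q_I(x,h)\,l_{I,x}.$$

For any Hermitian-valued $F$, Bessel's inequality applied to the vectors $F(x,h)\psi$ gives
$$\sum_r\mathbb E_a\hat F_{x,r}(a)^2\preceq\mathbb E_hF(x,h)^2. \tag{4}$$
The right-hand side equals $\rho_{I,x}$ for $F=Q_I$. For $F=F_I$, it is at most $l_{I,x}\rho_{I,x}l_{I,x}$, which is at most both $\mu\mathbf 1$ and $\rho_{I,x}$.

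In (2), we split the first argument as $\hat Q_I=(\hat Q_I-\hat F_I)+\hat F_I$.

**Dense directions.** Write $\hat Q_{I,x}$ for the part of $\hat Q_I$ indexed by $x$, with squared norm $\sum_r\mathbb E_a\tau(\hat Q_{I,x,r}(a)^2)$. We have
$$\hat Q_{I,x}-\hat F_{I,x}=p_{I,x}\hat Q_{I,x}+l_{I,x}\hat Q_{I,x}p_{I,x}.$$
Multiplication by $p_{I,x}$, on either side, is self-adjoint and commutes with $B_{xy}\otimes H$. Moving it to the second argument, which is Hermitian-valued, gives
$$|\langle\hat Q_I-\hat F_I,(B\otimes H)\hat Q_{I'}\rangle|\le2\sum_{x,y}\nu(x)\|B_{xy}\|\,\|\hat Q_{I,x}\|\,\|p_{I,x}\hat Q_{I',y}\| .$$
By (4), $\|p_{I,x}\hat Q_{I',y}\|^2\le\tau(\rho_{I,x}\rho_{I',y})/\mu$.

Fix $x,y$ and sum over the siblings in all rounds. We have $\sum\|\hat Q_{I,x}\|^2\le L$, and
$$\sum_{I<I'}\tau(\rho_{I,x}\rho_{I',y})=\sum_{a<b}\tau(\rho_{\{a\},x}\,\rho_{\{b\},y})\le1 .$$
By Cauchy–Schwarz, these terms contribute at most $2w(B)\sqrt{L/\mu}$ to (2).

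**Sparse directions.** Fix a round $j$; sums over $I$ now range over $\mathcal D_j$. By Cauchy–Schwarz, the remaining terms of this round contribute at most
$$\Big(\sum_I\|B\hat F_I\|^2\Big)^{1/2}\le\eta+\Big(\sum_I\|\Pi\hat F_I\|^2\Big)^{1/2}. \tag{5}$$
Split each Hermitian matrix as $\hat F_{I,x,r}(a)=g_{I,x,r}(a)+b_{I,x,r}(a)$, where $g$ keeps the eigenvalues of absolute value at most $\sqrt\mu$ and $b$ keeps the others.

We first bound $g$. Fix $I$ and $x$ and omit them from the notation. Let
$$m=\mathbb E_h\tau(F(h))=\tau(l\rho l),\qquad g_r^0=g_r-\mathbb E_ag_r,\qquad \Phi(h)=\sum_rg^0_r(h(r)).$$
Since $\hat F_r$ has mean zero,
$$\sum_r\mathbb E_a\tau(g_r^2)=\sum_r\mathbb E_a\tau(\hat F_rg_r^0)=\mathbb E_h\tau(F\Phi).$$
By (4), the matrix $\sigma=\sum_r\mathbb E_a(g_r^0)^2$ satisfies $\sigma\preceq l\rho l\preceq\mu\mathbf 1$. Each $g_r^0(a)$ has operator norm at most $2\sqrt\mu$. Lemma 6.2 therefore gives
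$$\mathbb E_h\tau(\Phi^4)\le3\mu m+4\mu m=7\mu m .$$
Since $0\preceq F\preceq\mathbf 1$, Hölder's inequality yields
$$\mathbb E_h\tau(F\Phi)\le m^{3/4}(7\mu m)^{1/4}=(7\mu)^{1/4}m.$$
For each $x$, the numbers $m$ sum over $I$ to at most $1$. Hence
$$\Big(\sum_I\|g_I\|^2\Big)^{1/2}\le2\mu^{1/8}. \tag{6}$$

We next bound $b$. We have $|b|\preceq\hat F^2/\sqrt\mu$. So, by (4), for every $x$ and every fixed $a\in\mathbb Z_q$,
$$\sum_I\sum_r|b_{I,x,r}(a)|\preceq\frac q{\sqrt\mu}\,\mathbf 1 .$$
Separating positive and negative parts shows that, for any signs, $\sum_I\pm b_I(a)$ is $q/\sqrt\mu$ times a difference of two submeasurements. Its image under $\Pi$ thus has norm at most $2q\varepsilon/\sqrt\mu$. Average the squared norm over independent random signs and over $a$ to get
$$\Big(\sum_I\|\Pi b_I\|^2\Big)^{1/2}\le\frac{2q\varepsilon}{\sqrt\mu}. \tag{7}$$
Substitute (6) and (7) into (5), and sum over the $L$ rounds. ∎

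*Proof of Theorem 1.6.* Given a machine, compute $\Gamma$. For a large integer $K$, take
$$k=\lfloor\tfrac18\log_2K\rfloor,\qquad\mu=K^{-1/4},$$
and let $q$ be the largest power of two not exceeding $e^{c_1K/4}$. Then $4\le q\le|R|$. Construct $B$ and $W$.

Apply Lemma 4.2 with $M=n^4$ to obtain a tournament $G$ on $N=n^5$ vertices. The entries of $W$ are algebraic, so we can find $G$ by exhaustive search, testing the first inequality of that lemma. The rounding error satisfies $S^*(\Delta)=O(M^2)$. Moreover, $L=\lceil\log_2N\rceil\le C_\Gamma K$, where $C_\Gamma\ge1$ is computable from $\Gamma$. All other constants below are absolute.

If the machine halts, Lemmas 5.2 and 4.1, together with (3), give
$$S^*(W_G)=\Omega(K)\,M^2 .$$

Otherwise, Lemma 5.3 applies with
$$\eta=O(K^{-c_1/8}),\qquad q\varepsilon=O(e^{-c_1K/4}),\qquad w(B)\le K^{1/8}.$$
Since $c_1<1/4$, it gives
$$S_N(W)\le O\big(LK^{-c_1/8}+K^{1/4}\sqrt L\big)=O\big(C_\Gamma K^{1-c_1/8}\big).$$
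By (3),
$$S^*(W_G)=O\big(C_\Gamma K^{1-c_1/8}\big)M^2 .$$

The two bounds differ by a factor $\Omega(K^{c_1/8}/C_\Gamma)$. Set $c=c_1/16$. Since $\log^cN\le(C_\Gamma K)^c$, we can compute a $K$ for which this factor exceeds any prescribed constant multiple of $\log^cN$. An $O(\log^cN)$ approximation of $\mathrm{gain}^*(G)$ would then decide whether the machine halts. ∎

## 6 Appendix

We prove the two elementary estimates used in Sections 4 and 5.

**Lemma 6.1.** *For even $q\ge4$, we have $\frac1q\sum_{a<b}H(a,b)\ge\frac1\pi\ln q-1$.*

*Proof.* For $\omega=e^{2\pi it/q}\ne1$, we have $\sum_{d=0}^{q-1}(q-d)\omega^d=q/(1-\omega)$. Taking imaginary parts gives
$$\sum_{d=1}^{q-1}(q-d)\sin\frac{2\pi td}q=\frac q2\cot\frac{\pi t}q .$$
Since $\cot x\ge1/x-1$ on $(0,\pi/2]$,
$$\frac1q\sum_{a<b}H(a,b)=\frac1q\sum_{t=1}^{q/2-1}\cot\frac{\pi t}q\ge\frac1\pi\ln\frac q2-\frac12\ge\frac1\pi\ln q-1 .\qquad∎$$

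**Lemma 6.2.** *Let $Y_r$ be 4-wise independent random Hermitian matrices with mean zero, and let $\sigma=\sum_r\mathbb EY_r^2$. Then*
$$\mathbb E\,\tau\Big(\Big(\sum_rY_r\Big)^4\Big)\le3\tau(\sigma^2)+\sum_r\mathbb E\,\tau(Y_r^4).$$

*Proof.* Expand the fourth power. Every term in which some index occurs exactly once has expectation zero. The terms with four equal indices give the last sum.

The remaining terms have one of three patterns: $Y_rY_rY_sY_s$, $Y_rY_sY_sY_r$ or $Y_rY_sY_rY_s$, with $r\ne s$. In each case the trace has absolute value at most $\tau(Y_r^2Y_s^2)$; for the third pattern this follows from Cauchy–Schwarz. So each pattern contributes at most $\tau(\sigma^2)$. ∎
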